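# A Short Proof of the Limit Theorem for Count Time Series with Missing Observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a count time series has gaps, its factorial moments can be estimated by averaging over the observed values. The main theorem of Nik (2024) states that this estimator is asymptotically normal with an explicit covariance matrix, and that its bias is $o(T^{-1})$ for a series of length $T$. We give a short proof by holding the pattern of gaps fixed. The estimator is then exactly unbiased unless nothing is observed, and normality follows from a one-step recursion for the characteristic function. The proof quotes no central limit theorem and uses neither the Delta method nor a Hessian. It also sharpens the bias bound and shows that normality holds for any stationary ergodic missingness independent of the counts. The formulas for the dispersion and skewness indices are recovered briefly.

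**Key words:** amplitude modulation; central limit theorem; factorial moments; missing data; strong mixing

## 1 Introduction

A count time series $(X_t)$ takes its values in $\mathbb N_0=\{0,1,\ldots\}$. Two standard models, both due to McKenzie (1985), are built from binomial thinning: given $X$, the variable $\rho\circ X$ has the law $\mathrm{Bin}(X,\rho)$. The Poi-INAR(1) and BAR(1) processes satisfy, respectively,

$$X_t=\rho\circ X_{t-1}+\eta_t,\qquad \eta_t\sim\mathrm{Poi}\big(\mu(1-\rho)\big),\tag{1.1}$$

$$X_t=\big(\pi+(1-\pi)\rho\big)\circ X_{t-1}+(\pi-\pi\rho)\circ(n-X_{t-1}),\tag{1.2}$$

with independent thinnings and innovations. Their stationary marginal laws are $\mathrm{Poi}(\mu)$ and $\mathrm{Bin}(n,\pi)$, and both are $\alpha$-mixing at an exponential rate (Weiß, 2018). Such marginal laws are commonly checked with statistics based on factorial moments.

Parzen (1963) described missing observations by amplitude modulation, that is, by multiplying the series with a binary sequence $(O_t)$. Weiß (2021) used this device for categorical series, and Nik (2024) for counts. All asymptotic results of the latter paper rest on its Theorem 3.1, which gives the limit law and the bias of the first $m$ sample factorial moments. The proof there applies the central limit theorem (CLT) of Ibragimov (1962) to an augmented vector of dimension $m+1$. It computes the covariances of that vector in three cases and transforms them by the Delta method, whereupon the terms due to the extra coordinate cancel. The bias is read off from a second-order Taylor approximation whose remainder is not estimated.

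Several existing ideas bear on this problem, and we use them. Bahamonde, Doukhan & Moulines (2010) treat sample autocovariances with missing data by centering the numerator and applying Slutsky's lemma. Guillotin-Plantard & Prieur (2010) condition on random sampling times and apply a CLT for weighted sums, of the kind proved for mixing sequences by Peligrad & Utev (1997). Either approach can be adapted to the normality statement, but leaves the real work to a general CLT for dependent variables. Our recursion is a stripped-down form of the Lindeberg method for dependent sequences (Rio, 1997; Neumann, 2013). Deleting neighboring terms from the exponent of a characteristic function is a device of Tikhomirov (1980). Finally, conditioning on the sample is a familiar way of finding the mean of a ratio in sampling theory.

The contribution of this article is a complete proof of Nik's theorem that needs no general CLT, no blocking or truncation, and no mixing property of the pair $(X_t,O_t)$. Exponential mixing allows a window of only $(\log T)^2$ observations, so that Minkowski's inequality controls the whole Taylor remainder. The results we quote are Birkhoff's ergodic theorem, the ergodicity of mixing processes, Lévy's continuity theorem, Slutsky's lemma and Hoeffding's covariance identity. Section 2 fixes the notation and states two auxiliary results. Section 3 contains the theorem, Section 4 applies it to the diagnostic indices, and Section 5 concludes. The proofs are in the Appendix, where Sections A.1 and A.2 make up the entire proof of the theorem.

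## 2 On factorial moments and mixing processes

Throughout, "stationary" means strictly stationary, and $\|\cdot\|_p$ is the $L^p$ norm.

**Definition 2.1.** Write $x_{(j)}=x(x-1)\cdots(x-j+1)$ and $x_{(0)}=1$. For a stationary count process $(X_t)_{t\in\mathbb Z}$, put

$$\mu_{(j)}=\mathbb E[(X_t)_{(j)}],\qquad \mu=\mu_{(1)},\qquad \mu_{(i,j)}(h)=\mathbb E[(X_t)_{(i)}(X_{t-h})_{(j)}].$$

In particular, $\mu_{(i,j)}(-h)=\mu_{(j,i)}(h)$.

The mixing coefficient $\alpha(k)$ of a stationary process $(Y_t)$ is the supremum of $|\mathbb P(E\cap F)-\mathbb P(E)\mathbb P(F)|$ over $E\in\sigma(Y_s:s\le t)$ and $F\in\sigma(Y_s:s\ge t+k)$. We call the process *exponentially mixing* if $\alpha(k)=O(e^{-\vartheta k})$ for some $\vartheta>0$. Such a process is ergodic. We use the covariance inequality of Davydov (1968) in the following form.

**Proposition 2.2.** *Let $U$ and $V$ be real functions of $(Y_s)_{s\ge t+k}$ and $(Y_s)_{s\le t}$, respectively. If $a,b\in(1,\infty)$ and $\theta=1-\frac1a-\frac1b>0$, then*

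$$|\mathrm{Cov}[U,V]|\le \tfrac4\theta\,\alpha(k)^\theta\,\|U\|_a\|V\|_b .$$

For complex $V$, the same holds with twice the constant. The next result concerns a non-random pattern of gaps.

**Proposition 2.3.** *Let $(Y_t)$ be real, stationary and exponentially mixing, with $\mathbb E[Y_0]=0$ and $\|Y_0\|_p<\infty$ for some $p\in(2,3]$. Put $\gamma(h)=\mathbb E[Y_hY_0]$. Let $o_1,o_2,\ldots\in\{0,1\}$ be constants for which the limits*

$$\tau(h)=\lim_{T\to\infty}\frac1T\sum_{t=1}^{T-|h|}o_to_{t+|h|},\qquad h\in\mathbb Z,\tag{2.1}$$

*exist. Then*

$$\mathbb E\exp\Big(\frac{\mathrm i}{\sqrt T}\sum_{t=1}^To_tY_t\Big)\longrightarrow\exp\Big(-\frac12\sum_{h\in\mathbb Z}\tau(h)\gamma(h)\Big).$$

Both propositions are proved in Appendix A.2.

## 3 Count time series with missing data

Let $O_t=1$ if $X_t$ is observed and $O_t=0$ otherwise. As in Nik (2024), the processes $(X_t)$ and $(O_t)$ are stationary and independent of each other. We write $\tau=\mathbb E[O_t]>0$ and $\tau(h)=\mathbb E[O_hO_0]$, so that $\tau(0)=\tau$ and $\tau(-h)=\tau(h)$. For fixed $m\in\mathbb N$, put

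$$\boldsymbol X_t=\big((X_t)_{(1)},\ldots,(X_t)_{(m)}\big)^\top,\qquad \boldsymbol\mu=\mathbb E[\boldsymbol X_t].$$

The estimator of $\boldsymbol\mu$ is

$$\hat{\boldsymbol\mu}=\frac1N\sum_{t=1}^TO_t\boldsymbol X_t,\qquad N=\sum_{t=1}^TO_t .$$

To speak of its bias, we must also define it on $\{N=0\}$. There we let it equal any fixed vector $\boldsymbol c$, for instance $\boldsymbol 0$. The assumption is that of Nik (2024):

**(A)** $\mathbb E[X_t^{2m+\delta}]<\infty$ for some $\delta>0$, and $(X_t)$ and $(O_t)$ are exponentially mixing.

**Theorem 3.1.** *Suppose that* (A) *holds.*

*(i) We have $\sqrt T(\hat{\boldsymbol\mu}-\boldsymbol\mu)\xrightarrow{\mathrm d}\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$, where the possibly singular matrix $\boldsymbol\Sigma$ has the entries*

$$\sigma_{ij}=\frac1\tau\big(\mu_{(i,j)}(0)-\mu_{(i)}\mu_{(j)}\big)+\frac1{\tau^2}\sum_{h=1}^\infty\tau(h)\big(\mu_{(j,i)}(h)+\mu_{(i,j)}(h)-2\mu_{(i)}\mu_{(j)}\big).$$

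*(ii) For some $\beta>0$,*

$$\mathbb E[\hat{\boldsymbol\mu}-\boldsymbol\mu]=(\boldsymbol c-\boldsymbol\mu)\,\mathbb P(N=0)=O\big(e^{-\beta\sqrt T}\big).$$

*In particular, the bias is $o(T^{-1})$.*

The proof is given in Appendix A.1. For part (i), it uses only ergodicity of $(O_t)$ in place of mixing. Pairing the lags $h$ and $-h$ shows that the formula for $\sigma_{ij}$ is the entrywise form of

$$\boldsymbol\Sigma=\frac1{\tau^2}\sum_{h\in\mathbb Z}\tau(h)\,\mathrm{Cov}[\boldsymbol X_h,\boldsymbol X_0].\tag{3.1}$$

This series converges absolutely by Proposition 2.2.

**Remark 3.2.** Appendix A.2 takes the place of Ibragimov's theorem, which Nik (2024) quotes and whose classical proof uses truncation and Bernstein's blocks. Appendix A.1 takes the place of everything that is computed in Nik's proof: the augmented covariance matrix, the Jacobian and the Hessians.

## 4 Dispersion and skewness indices

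This section is not needed for Theorem 3.1. It shows that the remaining asymptotic formulas of Nik (2024) follow quickly from (3.1).

Consider an index $g(\hat{\boldsymbol\mu})$, where $g$ is smooth near $\boldsymbol\mu$ with Jacobian $\boldsymbol D$ and Hessian $\boldsymbol H$ at that point. Following Nik, we call

$$\sigma^2=\tfrac1T\boldsymbol D\boldsymbol\Sigma\boldsymbol D^\top\qquad\text{and}\qquad\mathbb B=\tfrac1{2T}\operatorname{tr}(\boldsymbol H\boldsymbol\Sigma)$$

its asymptotic variance and bias. Unlike Theorem 3.1(ii), the quantity $\mathbb B$ refers to the second-order Taylor polynomial, and no claim is made about the exact mean of the index. For polynomials $f_1,f_2$ of degree at most $m$, define

$$\langle f_1,f_2\rangle=\frac1{\tau^2}\sum_{h\in\mathbb Z}\tau(h)\,\mathrm{Cov}[f_1(X_h),f_2(X_0)].$$

The Poisson and binomial indices of dispersion are the cases $\varepsilon=0$ and $\varepsilon=1/n$ of

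$$I=\frac{\mu_{(2)}+\mu-\mu^2}{v},\qquad v=\mu-\varepsilon\mu^2 .$$

The skewness index is $J=\mu_{(3)}/(\mu_{(2)}\mu)$. Inserting $\hat{\boldsymbol\mu}$ gives the sample versions $\hat I$ and $\hat J$.

**Corollary 4.1.** *Assume* (A) *with $m=2$, and let $v>0$. Put $v'=1-2\varepsilon\mu$ and $f(x)=x_{(2)}+(1-2\mu-Iv')x$. Then*

$$T\sigma^2_{\hat I}=\frac{\langle f,f\rangle}{v^2},\qquad T\,\mathbb B_{\hat I}=-\frac{(1-\varepsilon I)\langle x,x\rangle}{v}-\frac{v'\langle f,x\rangle}{v^2}.$$

Written out in factorial moments, these are Theorems 4.1 and 5.1 of Nik (2024). In Theorem 5.1(ii) of the arXiv version, the factor $1/\tau^2$ before the series should read $1/\tau$.

**Corollary 4.2.** *Let $(X_t)$ be a Poi-INAR(1) process with $\varepsilon=0$, or a BAR(1) process with $\varepsilon=1/n$, and let $(O_t)$ be as in* (A). *Put $\kappa(s)=\tau^{-2}\sum_{h\in\mathbb Z}\tau(h)\rho^{s|h|}$. Then*

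$$T\sigma^2_{\hat I}=2(1-\varepsilon)\kappa(2),\qquad T\,\mathbb B_{\hat I}=-(1-\varepsilon)\kappa(1).$$

*Assume also $n\ge3$ in the binomial case, and put $\lambda_s=s!\,(1-\varepsilon\mu)^s\kappa(s)/\mu_{(s)}$. Then $J=1-2\varepsilon$ and*

$$T\sigma^2_{\hat J}=J^2(4\lambda_2+\lambda_3),\qquad T\,\mathbb B_{\hat J}=-2J(\lambda_1+\lambda_2).$$

Both corollaries are proved in Appendix A.3. For Markov missingness, $\tau(h)=\tau^2+\tau(1-\tau)r^{|h|}$, two geometric series give

$$\kappa(s)=\frac{1+\rho^s}{1-\rho^s}+\frac{1-\tau}{\tau}\,\frac{1+r\rho^s}{1-r\rho^s}.$$

This equals Nik's $\kappa(s)$, and Corollary 4.2 then yields Corollaries 4.2 and 5.2 and Theorems 6.1 and 6.2 of that paper.

## 5 Conclusions

Once the pattern of gaps is fixed, the sample factorial moments are weighted averages with non-random weights. This gives their bias exactly and reduces their limit law to a scalar recursion. The argument proves the theorem of Nik (2024) in full, with a smaller bound on the bias and, for normality, a weaker condition on the missingness. It relies on the independence of $(O_t)$ and $(X_t)$, so missingness that depends on the counts is left for future research. So are remainder estimates for the bias approximations of Section 4.

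## A Proofs and auxiliary results

### A.1 Central limit theorem and bias

**Proof of Theorem 3.1.** On $\{N>0\}$,

$$\hat{\boldsymbol\mu}-\boldsymbol\mu=\frac1N\sum_{t=1}^TO_t(\boldsymbol X_t-\boldsymbol\mu).\tag{A.1}$$

By independence, conditioning on $(O_t)$ does not change the law of $(X_t)$.

(i) Put $\boldsymbol W_T=(\tau\sqrt T)^{-1}\sum_{t=1}^TO_t(\boldsymbol X_t-\boldsymbol\mu)$ and fix $\boldsymbol u\in\mathbb R^m$. The process $Y_t=\boldsymbol u^\top(\boldsymbol X_t-\boldsymbol\mu)/\tau$ is a polynomial in $X_t$ of degree at most $m$. It therefore meets the conditions of Proposition 2.3 with $p=\min\{3,\,2+\delta/m\}$. By the ergodic theorem, almost every path of $(O_t)$ satisfies (2.1) with $\tau(h)=\mathbb E[O_hO_0]$. Hence, by (3.1),

$$\mathbb E\big[e^{\mathrm i\boldsymbol u^\top\boldsymbol W_T}\,\big|\,(O_t)\big]\longrightarrow e^{-\boldsymbol u^\top\boldsymbol\Sigma\boldsymbol u/2}\qquad\text{almost surely.}$$

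Bounded convergence and Lévy's theorem give $\boldsymbol W_T\xrightarrow{\mathrm d}\mathcal N(\boldsymbol 0,\boldsymbol\Sigma)$. By (A.1), $\sqrt T(\hat{\boldsymbol\mu}-\boldsymbol\mu)=(\tau T/N)\boldsymbol W_T$ on $\{N>0\}$. Since $N/T\to\tau>0$ almost surely, Slutsky's lemma proves (i).

(ii) Given $(O_t)$, the right side of (A.1) has mean zero. Thus $\mathbb E[\hat{\boldsymbol\mu}-\boldsymbol\mu]=(\boldsymbol c-\boldsymbol\mu)\mathbb P(N=0)$. Let $\ell=\lfloor\sqrt T\rfloor$, $q_0=1$ and $q_j=\mathbb P(O_\ell=O_{2\ell}=\cdots=O_{j\ell}=0)$. If $\alpha_O$ denotes the mixing coefficient of $(O_t)$, then $q_j\le(1-\tau)q_{j-1}+\alpha_O(\ell)$. Therefore

$$\mathbb P(N=0)\le q_\ell\le(1-\tau)^\ell+\alpha_O(\ell)/\tau=O\big(e^{-\beta\sqrt T}\big)$$

for some $\beta>0$. ∎

### A.2 Auxiliary results

**Proof of Proposition 2.2.** This argument is that of Rio (1993). Scale so that $\|U\|_a=\|V\|_b=1$. Hoeffding's identity states that

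$$\mathrm{Cov}[U,V]=\iint\mathrm{Cov}\big[\mathbf 1_{\{U>x\}},\mathbf 1_{\{V>y\}}\big]\,dx\,dy .$$

Since $|\mathrm{Cov}[\mathbf 1_E,\mathbf 1_F]|\le\min\{\mathbb P(E),\mathbb P(E^c)\}$, mixing and Markov's inequality bound the modulus of the integrand by $\min\{\alpha(k),|x|^{-a},|y|^{-b}\}$. For $0<u<\alpha(k)$, this minimum exceeds $u$ on a rectangle of area $4u^{\theta-1}$. Its integral is thus $\int_0^{\alpha(k)}4u^{\theta-1}\,du=4\alpha(k)^\theta/\theta$. ∎

**Proof of Proposition 2.3.** Proposition 2.2 with $a=b=p$ gives $\Gamma=\sum_{h\in\mathbb Z}|\gamma(h)|<\infty$. Let $T\ge2$, put $\xi_t=o_tY_t/\sqrt T$ for $t\ge1$ and $\xi_t=0$ for $t\le0$, and set

$$S_t=\sum_{s\le t}\xi_s,\qquad\varphi_t=\mathbb E[e^{\mathrm iS_t}],\qquad k=\lceil(\log T)^2\rceil .$$

We compare $\varphi_t$ with $\varphi_{t-1}$. All error terms below are uniform in $1\le t\le T$.

*Expansion.* For a given $t$, let

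$$A=S_{t-1}-S_{t-k},\qquad Q=\xi_tA+\tfrac12\xi_t^2,\qquad R=\sum_{t-2k<s\le t}|\xi_s| .$$

Since $p>2$, Minkowski's inequality gives

$$\mathbb E[R^p]\le(2k)^p\,T^{-p/2}\,\|Y_0\|_p^p=o(1/T).\tag{A.2}$$

Apply the bound $|e^{\mathrm ix}-1-\mathrm ix+x^2/2|\le\min\{x^2,|x|^3\}\le|x|^p$ at $x=A+\xi_t$ and at $x=A$. Subtracting, and multiplying by $e^{\mathrm iS_{t-k}}$, we get

$$\big|e^{\mathrm iS_t}-e^{\mathrm iS_{t-1}}-(\mathrm i\xi_t-Q)\,e^{\mathrm iS_{t-k}}\big|\le2R^p .$$

Moreover, $|Q|\le R^2/2$ and $|e^{\mathrm iS_{t-k}}-e^{\mathrm iS_{t-2k}}|\le\min\{2,R\}\le2R^{p-2}$. Hence

$$\big|e^{\mathrm iS_t}-e^{\mathrm iS_{t-1}}-\mathrm i\xi_t\,e^{\mathrm iS_{t-k}}+Q\,e^{\mathrm iS_{t-2k}}\big|\le3R^p .\tag{A.3}$$

*Expectation.* In each of the products $\xi_te^{\mathrm iS_{t-k}}$ and $Qe^{\mathrm iS_{t-2k}}$, the two factors are at least $k$ time steps apart. By (A.2), $\xi_t$ and $Q$ are bounded in $L^{p/2}$. Apply Proposition 2.2 with $a=p/2$ and a fixed $b>p/(p-2)$. It shows that the expectation of each product factorizes up to an error $O(\alpha(k)^\theta)=O(T^{-\theta\vartheta\log T})=o(1/T)$. As $\mathbb E[\xi_t]=0$, (A.2) and (A.3) yield

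$$\varphi_t=\varphi_{t-1}-d_t\,\varphi_{t-2k}+o(1/T),$$

where

$$d_t=\mathbb E[Q]=\frac1T\Big(\tfrac12o_t\gamma(0)+\sum_{0<h<\min\{k,t\}}o_to_{t-h}\gamma(h)\Big).$$

*Iteration.* We have $|d_t|\le\Gamma/T$ and $|\varphi_{t-2k}-\varphi_{t-1}|\le\mathbb E[R]=o(1)$. Consequently,

$$\varphi_t=(1-d_t)\varphi_{t-1}+o(1/T)=e^{-d_t}\varphi_{t-1}+o(1/T).$$

Multiply by $e^{d_1+\cdots+d_t}\le e^\Gamma$ and sum over $t=1,\ldots,T$. The sum telescopes, and $\varphi_0=1$, so $e^{d_1+\cdots+d_T}\varphi_T\to1$. Finally, by (2.1) and dominated convergence,

$$d_1+\cdots+d_T=\frac12\sum_{|h|<k}\gamma(h)\,\frac1T\sum_{t=1}^{T-|h|}o_to_{t+|h|}\longrightarrow\frac12\sum_{h\in\mathbb Z}\tau(h)\gamma(h).\qquad∎$$

### A.3 Dispersion and skewness indices

We work on $\{N>0\}$ with $\hat{\boldsymbol\mu}$ near $\boldsymbol\mu$. For a polynomial $f$ of degree at most $m$, put

$$\bar f=\frac1N\sum_{t=1}^TO_t\big(f(X_t)-\mathbb E[f(X_t)]\big).$$

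This is a linear form in $\hat{\boldsymbol\mu}-\boldsymbol\mu$. By (3.1), an index with linear Taylor part $\bar f$ has $T\sigma^2=\langle f,f\rangle$. Likewise, $T\,\mathbb B$ is obtained from its quadratic part by replacing each product $\bar f_1\bar f_2$ with $\langle f_1,f_2\rangle$.

**Proof of Corollary 4.1.** With $\bar x=\hat\mu-\mu$, direct substitution gives

$$\hat I-I=\frac{\bar f-(1-\varepsilon I)\bar x^2}{v+v'\bar x-\varepsilon\bar x^2}.$$

The linear part is $\bar f/v$, and the quadratic part is $-(1-\varepsilon I)\bar x^2/v-v'\bar f\bar x/v^2$. ∎

**Proof of Corollary 4.2.** We use the classical diagonalization by Charlier and Krawtchouk polynomials (see Eagleson, 1964). Define polynomials $P_s$ by $\sum_sP_s(x)z^s/s!=G_z(x)$, where

$$G_z(x)=e^{-\mu z}(1+z)^x\qquad\text{or}\qquad G_z(x)=\big(1+(1-\pi)z\big)^x(1-\pi z)^{n-x}$$

in the Poisson and binomial case, respectively. The recursions (1.1) and (1.2) give $\mathbb E[G_z(X_t)\mid X_{t-1}]=G_{\rho z}(X_{t-1})$. By the Markov property, for $h\ge0$,

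$$\mathbb E[G_z(X_h)G_w(X_0)]=e^{\mu\rho^hzw}\qquad\text{or}\qquad\big(1+\pi(1-\pi)\rho^hzw\big)^n .$$

Comparing coefficients shows, for $s,j\ge1$, that $\mathbb E[P_s(X_t)]=0$ and

$$\langle P_s,P_s\rangle=s!\,\mu_{(s)}(1-\varepsilon\mu)^s\kappa(s),\qquad\langle P_s,P_j\rangle=0\quad(s\ne j).\tag{A.4}$$

For the dispersion index, $I=1$, so $x$ and $f$ differ from $P_1$ and $P_2$ by constants. Corollary 4.1, (A.4) and $\mu_{(2)}=(1-\varepsilon)\mu^2$ give the first pair of formulas.

For the skewness index, note that $(1+u)^x$ equals $e^{\mu u}G_u(x)$ or $(1+\pi u)^nG_{u/(1+\pi u)}(x)$, respectively. In both cases, comparing coefficients gives

$$\frac{x_{(j)}}{\mu_{(j)}}=\sum_{s=0}^j\binom js\frac{P_s(x)}{\mu_{(s)}},\qquad j\le3 .$$

With $e_s=\bar P_s/\mu_{(s)}$, it follows that

$$\frac{\hat J}{J}=\frac{1+3e_1+3e_2+e_3}{(1+e_1)(1+2e_1+e_2)}.$$

The linear part is $2e_2+e_3$. The quadratic part is $-2e_1^2-2e_2^2$ plus mixed products. By (A.4), each $e_s^2$ contributes $\lambda_s$ and the mixed products contribute nothing. This gives the second pair of formulas. ∎
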